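# A Symmetry Proof of the Regret Bound for Cost-Sensitive Online Classification with Adaptive Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Zhuang, Wu, Li and Hoi bounded the regret of their cost-sensitive classifier ARCSOGD by a trace term plus a log-determinant term. Their proof, like the shorter standard analysis of Online Newton Step, produces a sum of quadratic forms and then needs a second argument, the elliptical potential lemma, to control it. We give a proof in which this sum never arises. Each update multiplies a Gaussian density by a factor whose mean is at most one by symmetry, and the regret bound follows by evaluating the density at the comparator. The theorem is obtained with its original constants and no additional assumptions, as are its two cost-sensitive consequences.**

***Keywords*—Cost-Sensitive Classification; Online Learning; Regret Bounds; Exponential Weights**

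## I. Introduction

An online classifier labels examples one at a time and revises its model after each label is revealed. When one class is rare, or its errors are expensive, the number of mistakes is a poor measure of success. Two common replacements are the weighted sum of sensitivity and specificity and the weighted misclassification cost. For these measures, Zhao et al. [1] introduced Adaptively Regularized Cost-Sensitive Online Gradient Descent (ARCSOGD), which maintains a mean $\mu_t$ and a covariance matrix $\Sigma_t$. Their main theorem is a regret bound, from which guarantees for both measures follow.

The proof in [1] can already be shortened by known methods, because ARCSOGD is an Online Newton Step (ONS) recursion without projections. The simplest earlier proof that we know is the ONS analysis of Hazan, Agarwal and Kale [2], followed by a one-line trace estimate. That analysis has two parts. The first telescopes squared distances in a changing norm, and leaves a remainder $\sum_t \mathbf g_t^\top\Sigma_{t+1}\mathbf g_t$ involving the subgradients $\mathbf g_t$. The second bounds this remainder using a rank-one determinant identity, an inequality for the logarithm and another telescoping sum.

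We replace the two parts by one pointwise inequality between consecutive Gaussian densities,

$$p_t\,e^{z_t-z_t^2/2}\le p_{t+1},$$

where $z_t$ is the rescaled linearized regret of round $t$. The two sides are proportional, so it suffices to compare their integrals. The left side has integral at most one because $z_t$ is symmetric under $p_t$. The determinant enters only at the end, through the height of the last Gaussian.

Section II reviews earlier work. Section III gives the setting and the theorems, and Section IV concludes. The Appendix contains the complete proofs.

## II. Related Work

The theorem comes from cost-sensitive classification, while the proof draws on online learning and on inequalities for symmetric random variables.

### A. Cost-Sensitive Classification

Wang, Zhao and Hoi [3] optimized the two cost-sensitive measures by online gradient descent on modified hinge losses. ARCSOGD [1] combines one of these losses with the covariance update of AROW [4]. The journal version [5] adds a second loss and sketched variants.

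### B. Online Learning

The two-part analysis of [2] remains in standard use. A recent account for the unprojected recursion is given by Bai, Zhang and Zhang [6, Appendix A.2]. Our intermediate inequality (6) also follows from that analysis and is not new.

It is also known that ONS is exponential weights with a Gaussian prior and quadratic surrogate losses. We take this interpretation from van Erven and Koolen [7], Koolen [8], and van der Hoeven, van Erven and Kotłowski [9]. The bound in [9, Section 4] still passes through $\sum_t \mathbf g_t^\top\Sigma_{t+1}\mathbf g_t$.

The closest precedent for our argument is the analysis of MetaGrad [7]. Its Gaussian exp-concavity lemma (Lemma 10) bounds the normalizing factor of each update by an explicit calculation. That lemma allows the Gaussian to be centered away from the prediction. It restricts the learning rate and uses an exponent of the form $z-z^2$, whereas the constant in Theorem 1 calls for $z-z^2/2$. Obtaining a log-determinant from a Gaussian normalizing constant is likewise an established device [10], [11].

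### C. Symmetric Random Variables

The inequality $\mathbb E\,e^{Z-Z^2/2}\le1$ for symmetric $Z$ is classical in the theory of self-normalized processes. De la Peña, Klass and Lai [12, Lemma 1.4] trace it to work of Wang, Hitczenko and de la Peña, and combine it with Gaussian mixtures. There the symmetry is an assumption on the data. Here the data are arbitrary, and the symmetry belongs to the learner's own Gaussian. Our contribution is this use of the inequality, which removes the need to calculate the normalizing factors. We are not aware of an earlier proof of the bound along these lines.

## III. Analysis of Adaptively Regularized Cost-Sensitive Online Classification

We recall the problem and the algorithm of [1], and then state the guarantees.

### A. Problem Settings

Examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ arrive for $t=1,\dots,T$. The learner predicts $\mathrm{sign}(\mu_t^\top\mathbf x_t)$ and then sees $y_t$. Let $T_p,T_n$ count the positive and negative examples, and let $M_p,M_n$ count the mistakes on each class. The two performance measures are

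$$sum=\alpha_p\frac{T_p-M_p}{T_p}+\alpha_n\frac{T_n-M_n}{T_n},\qquad cost=c_pM_p+c_nM_n,$$

with nonnegative weights satisfying $\alpha_p+\alpha_n=c_p+c_n=1$.

Given a bias $\rho\ge0$, put $\rho_t=\rho$ if $y_t=+1$ and $\rho_t=1$ otherwise. The loss, and the regret against a comparator $\mu\in\mathbb R^d$, are

$$\ell_t(\mathbf w)=\max(0,\rho_t-y_t\mathbf w^\top\mathbf x_t),\qquad Regret(\mu)=\sum_{t=1}^T\big[\ell_t(\mu_t)-\ell_t(\mu)\big].$$

This is the quantity bounded in the proof in [1]. Choosing $\mu$ to minimize the total loss gives the regret against the best fixed model. We write $|A|$ for the determinant and $\|\mathbf v\|_A^2=\mathbf v^\top A\mathbf v$.

### B. Algorithm

ARCSOGD has parameters $\eta,\gamma>0$ and starts from $\mu_1=0$, $\Sigma_1=I$. Let $\mathbf g_t=-y_t\mathbf x_t$ if $\ell_t(\mu_t)>0$, and $\mathbf g_t=0$ otherwise. In both cases $\mathbf g_t$ is a subgradient of $\ell_t$ at $\mu_t$. The update is

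$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\frac{\mathbf g_t\mathbf g_t^\top}{\gamma},\qquad \mu_{t+1}=\mu_t-\eta\Sigma_{t+1}\mathbf g_t. \tag{1}$$

Thus every $\Sigma_t$ is positive definite, and rounds with zero loss change nothing. In [1] the covariance update is derived in this form and then inverted by the Woodbury identity for implementation.

### C. Theoretical Analysis

The main result is Theorem 1 of [1].

**Theorem 1.** *For any sequence of examples, any $\eta,\gamma>0$ and any $\mu\in\mathbb R^d$, ARCSOGD satisfies*

$$Regret(\mu)\le B_\mu:=\frac{D_\mu^2}{2\eta}\mathrm{Tr}(\Sigma_{T+1}^{-1})+\frac{\eta\gamma}{2}\log|\Sigma_{T+1}^{-1}|, \tag{2}$$

*where $D_\mu=\max_{t\le T}\|\mu_t-\mu\|$. If $\eta=\sqrt{D_\mu^2\,\mathrm{Tr}(\Sigma_{T+1}^{-1})/(\gamma\log|\Sigma_{T+1}^{-1}|)}$, then*

$$B_\mu=D_\mu\sqrt{\gamma\,\mathrm{Tr}(\Sigma_{T+1}^{-1})\log|\Sigma_{T+1}^{-1}|}. \tag{3}$$

**Remark.** Since $D_\mu$ and $\Sigma_{T+1}$ depend on $\eta$, the hypothesis of (3) is a condition on the run, both here and in [1]. Inequality (2) is unconditional.

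**Remark.** The proof shares two steps with the ONS argument: an expansion of a square and the final trace estimate. It dispenses with the determinant identity, the estimate of $\mathbf g_t^\top\Sigma_{t+1}\mathbf g_t$ and the second telescoping sum. In their place it uses the formula for a Gaussian density and $\cosh z\le e^{z^2/2}$.

To see where the saving occurs, one can evaluate the normalizing factor $Z_t$ that appears in the proof:

$$2\log Z_t=\frac1\gamma\,\mathbf g_t^\top\Sigma_{t+1}\mathbf g_t-\log\frac{|\Sigma_t|}{|\Sigma_{t+1}|}.$$

The usual argument uses matrix algebra to show that the right side is nonpositive. Symmetry gives $Z_t\le1$ in one line, so this formula is never needed.

Theorem 1 yields the two cost-sensitive guarantees. With $B_\mu$ as in (3), they are Theorems 2 and 3 of [1].

**Theorem 2.** *Suppose $T_p,T_n,\alpha_n>0$ and $\rho=\frac{\alpha_pT_n}{\alpha_nT_p}$. Then for every $\mu\in\mathbb R^d$,*

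$$sum\ge1-\frac{\alpha_n}{T_n}\Big[\sum_{t=1}^T\ell_t(\mu)+B_\mu\Big].$$

**Theorem 3.** *Suppose $c_n>0$ and $\rho=c_p/c_n$. Then for every $\mu\in\mathbb R^d$,*

$$cost\le c_n\Big[\sum_{t=1}^T\ell_t(\mu)+B_\mu\Big].$$

## IV. Conclusion

ARCSOGD was designed by modeling the weight vector as a Gaussian. Once its covariance is scaled by $\eta^2\gamma$, the same Gaussian proves the regret bound. Its density at the comparator grows in each round by a factor of at least $e^{z_t-z_t^2/2}$, and cannot exceed the density at its mean. These two facts give the theorem of [1] with its exact constants, without a separate elliptical potential argument.

## Appendix

### A. Proof of Theorem 1

*Proof:* Let $p_t$ be the density of $\mathcal N(\mu_t,\eta^2\gamma\Sigma_t)$, and let $z_t$ be the rescaled linearized regret:

$$p_t(\mathbf w)=\frac{|\Sigma_t^{-1}|^{1/2}}{(2\pi\eta^2\gamma)^{d/2}}\exp\Big(-\frac{\|\mathbf w-\mu_t\|^2_{\Sigma_t^{-1}}}{2\eta^2\gamma}\Big),\qquad z_t(\mathbf w)=\frac{\mathbf g_t^\top(\mu_t-\mathbf w)}{\eta\gamma}.$$

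We claim that, everywhere on $\mathbb R^d$,

$$p_t\,e^{z_t-z_t^2/2}\le p_{t+1}. \tag{4}$$

With $\mathbf v=\mathbf w-\mu_t$, the left side is proportional to $e^{-Q/(2\eta^2\gamma)}$, where by (1)

$$Q=\|\mathbf v\|^2_{\Sigma_t^{-1}}+\frac{(\mathbf g_t^\top\mathbf v)^2}{\gamma}+2\eta\,\mathbf g_t^\top\mathbf v=\|\mathbf v+\eta\Sigma_{t+1}\mathbf g_t\|^2_{\Sigma_{t+1}^{-1}}+\text{const}.$$

Since $\mathbf v+\eta\Sigma_{t+1}\mathbf g_t=\mathbf w-\mu_{t+1}$, the left side of (4) equals $Z_t\,p_{t+1}$ for some constant $Z_t$. Under $p_t$, the variables $z_t$ and $-z_t$ have the same distribution, so integrating gives

$$Z_t=\mathbb E_{p_t}\big[e^{z_t-z_t^2/2}\big]=\mathbb E_{p_t}\big[e^{-z_t^2/2}\cosh z_t\big]\le1.$$

Here $\cosh z\le e^{z^2/2}$ holds term by term in the power series, as $(2k)!\ge2^kk!$. This proves (4).

Now apply (4) at $\mathbf w=\mu$ for $t=1,\dots,T$. Since $\mu_1=0$, $\Sigma_1=I$, and the exponential factor in $p_{T+1}$ is at most one,

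$$\sum_{t=1}^T\Big[z_t(\mu)-\frac{z_t(\mu)^2}{2}\Big]\le\log\frac{p_{T+1}(\mu)}{p_1(\mu)}\le\frac{\|\mu\|^2}{2\eta^2\gamma}+\frac12\log|\Sigma_{T+1}^{-1}|. \tag{5}$$

By convexity, $\ell_t(\mu_t)-\ell_t(\mu)\le\eta\gamma\,z_t(\mu)$. Multiplying (5) by $\eta\gamma$ therefore gives

$$Regret(\mu)\le\frac1{2\eta}\Big[\|\mu\|^2+\frac1\gamma\sum_{t=1}^T\big(\mathbf g_t^\top(\mu_t-\mu)\big)^2\Big]+\frac{\eta\gamma}2\log|\Sigma_{T+1}^{-1}|. \tag{6}$$

By Cauchy–Schwarz and $\|\mu\|=\|\mu_1-\mu\|\le D_\mu$, the bracket is at most $D_\mu^2\big(1+\sum_t\|\mathbf g_t\|^2/\gamma\big)$. By (1), $\mathrm{Tr}(\Sigma_{T+1}^{-1})=d+\sum_t\|\mathbf g_t\|^2/\gamma$, so (2) follows. Substituting the stated value of $\eta$ gives (3). ■

### B. Proof of Theorem 2

*Proof:* This deduction and the next follow [1]. A mistake in round $t$ implies $y_t\mu_t^\top\mathbf x_t\le0$, and hence $\ell_t(\mu_t)\ge\rho_t$. Losses are nonnegative, so Theorem 1 gives

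$$\rho M_p+M_n\le\sum_{t=1}^T\ell_t(\mu_t)\le\sum_{t=1}^T\ell_t(\mu)+B_\mu. \tag{7}$$

For the stated $\rho$ we have $sum=1-\frac{\alpha_n}{T_n}(\rho M_p+M_n)$, and the claim follows. ■

### C. Proof of Theorem 3

*Proof:* For $\rho=c_p/c_n$ we have $cost=c_n(\rho M_p+M_n)$. Apply (7), which holds for every $\rho\ge0$. ■

## References

[1] P. Zhao, F. Zhuang, M. Wu, X.-L. Li, and S. C. H. Hoi, "Cost-sensitive online classification with adaptive regularization and its applications," in *ICDM*, 2015.

[2] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, pp. 169–192, 2007.

[3] J. Wang, P. Zhao, and S. C. H. Hoi, "Cost-sensitive online classification," *IEEE Trans. Knowl. Data Eng.*, vol. 26, no. 10, pp. 2425–2438, 2014.

[4] K. Crammer, A. Kulesza, and M. Dredze, "Adaptive regularization of weight vectors," in *NIPS*, 2009.

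[5] P. Zhao, Y. Zhang, M. Wu, S. C. H. Hoi, M. Tan, and J. Huang, "Adaptive cost-sensitive online classification," arXiv:1804.02246, 2018.

[6] H. Bai, Y. Zhang, and L. Zhang, "Online Newton Step without Mahalanobis projections," arXiv:2612.36679, 2026.

[7] T. van Erven and W. M. Koolen, "MetaGrad: Multiple learning rates in online learning," in *NIPS*, 2016. arXiv:1604.08740.

[8] W. M. Koolen, blog post on exponential weights for quadratic losses, Sep. 6, 2016. [Online]. Available: https://blog.wouterkoolen.info/EW4Quadratic/post.html

[9] D. van der Hoeven, T. van Erven, and W. Kotłowski, "The many faces of exponential weights in online learning," in *COLT*, 2018, pp. 2067–2092.

[10] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, no. 2, pp. 213–248, 2001.

[11] R. Jézéquel, P. Gaillard, and A. Rudi, "Mixability made efficient: Fast online multiclass logistic regression," arXiv:2110.03960, 2021.

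[12] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, no. 3A, pp. 1902–1933, 2004.
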